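# RECURSIVE CYCLE SPINNING REMOVES THE NOISE ALONG HIGH-CONTRAST EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wavelet thresholding preserves an edge by keeping the coefficients that cross it, and with them their noise. In an $n\times n$ image this costs a mean squared error of order $\sigma^2/n$, even after averaging over all shifts. It is shown here that a version of the recursive cycle spinning algorithm of Fletcher, Ramchandran and Goyal removes this cost, for every real compactly supported orthonormal wavelet and in every dimension $d$. The version uses $2^d$ shifts and a threshold rule that is windowed across scales. The assumptions are Gaussian noise, boundedly many regions satisfying a pixel-level John (twisted cone) condition, and edge contrast above a constant times $\sigma\sqrt{\log n}$. For piecewise polynomial images, the iterates converge with high probability to the least-squares fit on the true regions, at a geometric rate independent of $n$. For piecewise Hölder images of order at most the number of vanishing moments, with the zeroed coefficients chosen once, $O(\log n)$ sweeps attain the error rate of an image with no edges, up to logarithms. The underlying fact is a frame theorem. On a John domain in the unit cube, the interior wavelets of one basis and of its translate by $(1/3,\dots,1/3)$ form a frame for $L^2$ modulo polynomials. For bounded wavelets and simply connected planar domains, the John condition is also necessary.

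## 1. INTRODUCTION

Wavelet denoising [9] discards the small coefficients of a noisy signal and retains the large ones. A jump in one dimension produces only a few large coefficients per scale. An edge in an $n\times n$ image produces on the order of $n$, and each carries noise into the estimate. This weakness of separable wavelets motivated directional systems such as curvelets [4].

Coifman and Donoho [6] improved thresholding by averaging over shifts, a method known as cycle spinning. Fletcher, Ramchandran and Goyal [10] argued that it is better to project onto the intersection of the subspaces selected at the different shifts, and proposed to do so by applying the shifted denoisers in succession. They stated that this recursion converges, and identified its limit for sufficiently small noise. They gave no rate of convergence or error bound, and their experiments were one-dimensional.

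This work asks how much the intersection can gain over the average. For images with high-contrast edges, the gain is a power of the resolution. Consider two $C^\alpha$ pieces separated by a smooth curve as in Section 5.3, with $1<\alpha\le r$ for a wavelet with $r$ vanishing moments. If the jump exceeds a constant times $\sigma\sqrt{\log n}$, the mean squared errors satisfy

$$\text{averaging:}\ \ \ge c\,\frac{\sigma^2}{n},\qquad\qquad \text{recursion:}\ \ \le C\log n\left(\frac{\sigma^2\log n}{n^2}\right)^{\alpha/(\alpha+1)} .$$

The recursion uses four shifts and does not know $\alpha$.

These two rates appear in the study of kernel methods by Arias-Castro, Salmon and Willett [1]. A smoother that is told the best bandwidth at each pixel, the usual benchmark for wavelet shrinkage, still pays $\sigma^2/n$. A smoother that is told the region of each pixel attains the edge-free rate. They show that Yaroslavsky's filter, with a bandwidth tuned to $\alpha$, attains the latter rate without logarithmic loss for two bi-Lipschitz regions at the contrast assumed here. What is new below is that projections in separable wavelet bases attain it, and that averaging them provably does not.

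The reason is a property of wavelets that appears to be new. Wavelet systems on a domain normally use special boundary functions [5], or functions that cross the boundary [7]. It is proven here that, modulo polynomials, neither is needed on a John domain if two translates of one basis are used. The closest results are those of Jaffard and Krim [13] and of Garrigós, Seeger and Ullrich [12], who characterize smoothness by shifted Haar systems. The shift by one third is a familiar device for dyadic grids; see Mei [15]. Its use with general wavelets rests on Lemma 1 below, which shows that a scaling space and its translate by one third have only polynomials in common.

## 2. WAVELET DENOISING TECHNIQUES

### 2.1. Basic Denoising

Let $n=2^J$, $N=n^d$ and $\Lambda=\{0,\dots,n-1\}^d$. An unknown image $x$ is observed as

$$y[m]=x[m]+\xi[m],\qquad m\in\Lambda, \tag{1}$$

where the $\xi[m]$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma$ is known. Distances between pixels are taken in the maximum norm, and the side of a discrete cube is counted in pixels.

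Fix a real scaling function $\phi$ with orthonormal integer translates and its wavelet $\psi$:

$$\phi(t)=\sqrt2\sum_{k=0}^Lh_k\phi(2t-k),\qquad \psi(t)=\sqrt2\sum_{k=0}^Lg_k\phi(2t-k),$$

where $h_0h_L\ne0$ and $g_k=(-1)^kh_{L-k}$. Let $\psi$ have exactly $r$ vanishing moments, so that $1\le r\le L$. The following facts are standard [8].

- The support of $\phi$ has endpoints exactly $0$ and $L$.
- The polynomials $h(z)=\sum h_kz^k$ and $g(z)=\sum g_kz^k$ satisfy $h(z)h(1/z)+g(z)g(1/z)=2$, and hence are coprime.
- The polynomials of degree less than $r$ are exactly the sums $\sum p(k)\phi(t-k)$ with $p$ of degree less than $r$.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $r$ in each variable. The separable wavelets of level $j$ are the functions $2^{-jd/2}\prod_i u_i(2^{-j}t_i-k_i)$, with each $u_i\in\{\phi,\psi\}$ and not all equal to $\phi$. The *box* of such a wavelet is the cube $2^j(k+[0,L]^d)$.

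Put $\Phi(t)=\prod_i\phi(t_i)$. For $j\ge1$, the coefficients of a wavelet in the functions $\Phi(\cdot-m)$ form a discrete wavelet, whose box is $2^jk+\{0,\dots,(2^j-1)L\}^d$. Wavelets of both kinds are supported in their boxes and are orthogonal to $\mathcal P$. Basic denoising expands $y$ in the periodized discrete basis and thresholds each coefficient.

### 2.2. Cycle Spinning

For a set $\mathcal I$ of circular shifts, the cycle spinning estimate is

$$\bar x=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\ \sum_w\eta_{i,w}(\langle y,w\rangle)\,w. \tag{2}$$

The inner sum runs over the $J$-stage periodized basis shifted by $i$, and the $\eta_{i,w}$ are scalar thresholding functions.

## 3. RECURSIVE CYCLE SPINNING FOR IMAGES

### 3.1. Motivating Example

Take an image with two constant regions and a one-stage Haar transform. Ideal thresholding averages each $2\times2$ block that lies in one region and leaves noise in the blocks that cross the edge. A pixel next to the edge is in a crossing block for a fixed fraction of the shifts, so averaging retains a fixed fraction of its noise.

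The same pixel usually lies in an interior block for some other shift. Applying the projections in succession therefore passes its noise into the region, where it can be averaged away. With one stage, information moves only one pixel per step. Coarser stages can move it faster, provided their grids overlap substantially. A shift by one pixel leaves the coarse grids almost unchanged. A shift by $n/3$ displaces the grid of every scale by about a third of a cell.

### 3.2. Basic Algorithm

Let $s=(n-(-1)^J)/3$. This integer is odd, and

$$\text{for }1\le j\le J,\text{ the fractional part of }s/2^j\text{ is within }2^{-j}\text{ of }1/3\text{ or }2/3. \tag{3}$$

The algorithm uses the $M=2^d$ shifts in $\{0,s\}^d$, in any fixed order. Let $\mathcal B_i$ consist of the discrete wavelets, translated by the $i$th shift, whose boxes lie in $\Lambda$. Let $\mathcal B$ be the union of these disjoint sets. Given a set $Z\subset\mathcal B$ of wavelets to be zeroed, define the orthogonal projections

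$$D_iv=v-\sum_{w\in Z\cap\mathcal B_i}\langle v,w\rangle w .$$

One *sweep* is the operator $D=D_M\cdots D_1$, and the estimate after $T$ sweeps is

$$\hat x_T=D^Ty. \tag{4}$$

Each sweep costs $O(N)$ operations with the fast wavelet transform.

### 3.3. Windowed Thresholding

As observed in [10], small coefficients near a discontinuity must be protected, or the recursion erodes the discontinuity. The rule used here looks across scales, in the manner of tree thresholding [2].

A *window* is a cube in $\Lambda$ of side $\ell$, where $\ell$ is a constant of the wavelet fixed in Lemma 2. It is assumed that $n\ge\ell$. The *size* of $w\in\mathcal B$ is the larger of $\ell$ and the side of its box. A *cover* of $w$ is a cube in $\Lambda$ that contains the box of $w$ and has side equal to the size of $w$. Thus a cover is either the box itself or a window containing it. Set

$$\lambda=5\sigma\sqrt{\log N}.$$

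A cube is *quiet* if $|\langle y,w\rangle|\le\lambda$ for every $w\in\mathcal B$ whose box it contains. The rule is

$$Z=\{w\in\mathcal B: w\text{ has a quiet cover}\}. \tag{5}$$

Each large coefficient disqualifies $O(\log n)$ covers, so $Z$ is found in $O(N\log N)$ operations. Unless stated otherwise, $Z$ is computed once from $y$.

## 4. CONVERGENCE ANALYSIS

### 4.1. Main Statements

Let $\Lambda$ be partitioned into regions $\Omega_1,\dots,\Omega_K$, unknown to the algorithm. Fix $\kappa\ge1$, and choose a *base* window in each region that contains a window. A pixel $m\in\Omega_k$ is *accessible* if there are windows $Y_0,\dots,Y_t$ such that

a) $m\in Y_0$ and $Y_t$ is the base of $\Omega_k$;

b) each window is obtained from the previous one by moving at most one pixel in each coordinate;

c) $\operatorname{dist}(Y_i,\mathbb Z^d\setminus\Omega_k)>i/\kappa$ for every $i$.

This is a pixel-level John condition. It asks for no smoothness of the edges. Let $e$ be the number of inaccessible pixels.

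A window is *mixed* if it meets more than one region. A mixed window is *sharp* if it contains the box of some $w\in\mathcal B$ with $|\langle x,w\rangle|>2\lambda$, and *faint* otherwise. Let $G$ and $F$ be the numbers of sharp and faint windows. By Lemma 2, a mixed window is sharp as soon as $x$ is at distance more than $C\lambda$ from $\mathcal P$ on it.

Unless noted, $C$ and $c$ denote positive constants that depend only on the wavelet, $d$, $\kappa$ and, in Section 5, $\alpha$. Let $R$ be the space of images that agree with a member of $\mathcal P$ on each region, and let $P_R$ be the orthogonal projection onto $R$.

**Theorem 1** *Suppose that $x\in R$ and $e=F=0$. There is $\rho<1$, depending only on the wavelet, $d$ and $\kappa$, such that with probability at least $1-CN^{-2}$,*

$$\|\hat x_T-P_Ry\|\le\rho^T\|\xi\|\qquad\text{for all }T\ge0 .$$

*The same holds if $Z$ is recomputed from the current estimate before every projection, as in [10].*

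The limit $P_Ry$ has expected total squared error at most $r^dK\sigma^2$, however long the edges are. The rate $\rho$ depends neither on the resolution nor on the number of regions.

The principle behind Theorem 1 is clearest in the continuum, where two shifts suffice in every dimension. A bounded domain $\Omega$ is a *John domain* with constant $\kappa$ if each point can be joined to a fixed center by a curve whose point at arclength $t$ is at distance at least $t/\kappa$ from $\partial\Omega$.

**Theorem 2** *Let $\Omega\subset(0,1)^d$ be a domain. Take the separable wavelet basis of $L^2(\mathbb R^d)$ and its translate by $(1/3,\dots,1/3)$, and let $\mathcal W$ consist of their members whose boxes lie in $\Omega$. If $\Omega$ is a John domain with constant $\kappa$, then for all $f\in L^2(\Omega)$,*

$$c\inf_{p\in\mathcal P}\|f-p\|_{L^2(\Omega)}^2\le\sum_{w\in\mathcal W}\langle f,w\rangle^2\le2\inf_{p\in\mathcal P}\|f-p\|^2_{L^2(\Omega)} . \tag{6}$$

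*Conversely, if $\phi$ is bounded, $d=2$, $\Omega$ is simply connected and (6) holds with some $c>0$, then $\Omega$ is a John domain.*

One basis is not enough. On $(0,2/3)$, for example, the indicator of $(0,1/2)$ is orthogonal to every interior Haar wavelet of the unshifted basis.

### 4.2. Two Shifted Scaling Spaces

Let $\mathcal S_\theta$ be the space of all sums $\sum_ka_k\phi(t-k-\theta)$, with no growth condition on the coefficients.

**Lemma 1** *There are an integer $W\ge L+2$ and $\tau>0$ with the following property. Let $I=[-W,W]$, and let $U_\theta$ be the restriction of $\mathcal S_\theta$ to $I$. If $\theta$ is within $\tau$ of $1/3$ or $2/3$, then for all $f\in L^2(I^d)$,*

$$\operatorname{dist}(f,\mathcal P)\le C\left[\operatorname{dist}(f,U_0^{\otimes d})+\operatorname{dist}(f,U_\theta^{\otimes d})\right].$$

*Proof.* In Steps 1 and 2, $\theta$ equals $1/3$ or $2/3$.

*Step 1: local solutions are global.* For an integer $W\ge L+2$, let $\mathcal K_W$ be the space of pairs $(a,b)$ such that

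$$\sum_ka_k\phi(t-k)-\sum_kb_k\phi(t-k-\theta)=0\quad\text{a.e. on }(-W,W). \tag{7}$$

Only terms whose intervals $(k,k+L)$ or $(k+\theta,k+\theta+L)$ meet $(-W,W)$ are included.

Such a pair is determined by its entries with $0\le k\le L$. Indeed, suppose these vanish. The terms with $k<0$ are supported to the left of $L$ and those with $k>L$ to the right of $L+1$, so each group sums to zero on $(-W,W)$. The supports in the second group have distinct left endpoints, all less than $W$. If some coefficient in this group were nonzero, then just to the right of the smallest corresponding endpoint exactly one term would be present. That term is not almost everywhere zero there, which is a contradiction. Right endpoints give the same conclusion for the first group.

The spaces $\mathcal K_W$ are thus identified with a decreasing sequence of subspaces of $\mathbb R^{2L+2}$, which is eventually constant. Fix $W$ beyond that point for both values of $\theta$. Every solution of (7) then extends uniquely to each larger interval, and hence to the line. So $\mathcal K_W$ is isomorphic to $X=\mathcal S_0\cap\mathcal S_\theta$, and $X$ is finite-dimensional.

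*Step 2: global solutions are polynomials.* By the refinement equation and the congruence $4\theta\equiv\theta\pmod1$, the map $f\mapsto f(\cdot/4)$ sends $X$ into itself. It is injective, and therefore bijective. Integer translations also preserve $X$. Conjugating them by the dilation shows that $X$ is invariant under translation by all multiples of $4^{-k}$, for every $k$. Since $X$ is closed in $L^2_{\rm loc}$, it is invariant under all translations.

A continuous one-parameter group on a finite-dimensional space is differentiable, so the distributional derivative $\partial$ maps $X$ into itself. The dilation makes $\partial$ similar to $\partial/4$. Hence $\partial$ is nilpotent on $X$, and $X$ consists of polynomials.

If $X$ contained a polynomial of degree at least $r$, differentiation would give one of degree exactly $r$. This is impossible, because $\psi$ is orthogonal to $\mathcal S_0$ and its $r$th moment is nonzero. Therefore $X$ is the space $\Pi$ of polynomials of degree less than $r$.

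*Step 3: stability.* The left side of (7) defines a linear map from pairs $(a,b)$ to $L^2(I)$. For $0<\theta<1$ its index sets are fixed, and it depends continuously on $\theta$. Its kernel always contains the $r$-dimensional space of pairs that represent a member of $\Pi$, and equals that space at $1/3$ and $2/3$. By continuity of singular values, the kernel equals that space for all nearby $\theta$, and the nonzero singular values are bounded below. Consequently

$$\operatorname{dist}(u,\Pi)\le C\|u-v\|\qquad(u\in U_0,\ v\in U_\theta).$$

Write $P_0$, $P_\theta$ and $P_\Pi$ for the orthogonal projections in $L^2(I)$ onto $U_0$, $U_\theta$ and $\Pi$. The last inequality gives $P_\theta P_0=P_\Pi+E$ with $\|E\|\le c_0<1$, uniformly in $\theta$. Also $EP_\Pi=P_\Pi E=0$. Expanding the tensor power into orthogonal blocks gives $\|P_\theta^{\otimes d}P_0^{\otimes d}-P_\Pi^{\otimes d}\|\le c_0$. Hence, for $f\perp\mathcal P$,

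$$(1-c_0)\|f\|\le\|f-P_\theta^{\otimes d}P_0^{\otimes d}f\|\le\|f-P_\theta^{\otimes d}f\|+\|f-P_0^{\otimes d}f\| .$$

Both tensor spaces contain $\mathcal P$, so the lemma follows. ∎

For a discrete cube $Q$, let $\varepsilon(v,Q)$ be the distance in $\ell^2(Q)$ from $v$ to $\mathcal P$. Let $\mathcal E(v,Q)$ be the sum of $\langle v,w\rangle^2$ over the $w\in\mathcal B$ whose boxes lie in $Q$.

**Lemma 2** *There are integers $A\ge1$ and $\ell=2L(2A+1)$, depending only on the wavelet, such that the following hold for every image $v$.*

*(i) Let $Q$ have side $q$, and let $Q^+$ be its $Aq$-neighborhood. If $Q^+\subset\Lambda$, then $\varepsilon(v,Q)^2\le C\,\mathcal E(v,Q^+)$.*

*(ii) For every window $Y$, $\ \varepsilon(v,Y)^2\le C\,\mathcal E(v,Y)$.*

*Proof.* (i) Choose $j_0\ge1$ with $2^{-j_0}<\tau$, and put $A=2^{j_0+1}(2W+L)$. Let $j$ be the least integer with $j\ge j_0$ and $2^j\ge q$. Then $2^j\le2^{j_0+1}q\le n$. By (3), Lemma 1 applies with $\theta$ equal to the fractional part of $s/2^j$.

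Put $f=\sum_mv[m]\Phi(\cdot-m)$. Since $W\ge L+2$, some cube $\Xi=2^j(k+I^d)$ with $k\in\mathbb Z^d$ contains the supports of $\Phi(\cdot-m)$ for all $m\in Q$. Write $f$ as a combination of scaling functions of level $j$ and wavelets of levels $1,\dots,j$. On $\Xi$, the first part belongs to the rescaled space $U_0^{\otimes d}$. The squared norm of the second part on $\Xi$ is at most the sum of the squared coefficients of those wavelets that meet $\Xi$. Their boxes lie in $Q^+$, so this sum is at most $\mathcal E(v,Q^+)$.

The basis shifted by $(s,\dots,s)$ gives the same bound for $U_\theta^{\otimes d}$. Lemma 1 now provides $p\in\mathcal P$ with $\|f-p\|^2_{L^2(\Xi)}\le C\mathcal E(v,Q^+)$. The sequence $m\mapsto\langle p,\Phi(\cdot-m)\rangle$ belongs to $\mathcal P$, and Bessel's inequality gives (i).

(ii) Suppose first that $\mathcal E(v,Y)=0$. By (i), after subtraction of a polynomial, $v$ vanishes on the central cube of side $2L$. This zero set can be enlarged one layer at a time.

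Suppose $v$ vanishes on a rectangle with all sides at least $2L$, and consider an adjacent layer inside $Y$, say in the first coordinate direction. Because $s$ is odd, $\mathcal B$ contains every integer translate of a level-one wavelet that fits in $\Lambda$. Place $g\otimes u_2\otimes\cdots\otimes u_d$, with $u_i\in\{h,g\}$, so that an end tap of the first factor is on the layer and its other taps are in the rectangle. The end taps are nonzero. So on the layer, $v$ is orthogonal to every translate of $u_2\otimes\cdots\otimes u_d$ that fits there.

The translates of $h$ and $g$ within $2L$ consecutive points are the rows of the Sylvester matrix of two coprime polynomials of degree $L$. They therefore span $\mathbb R^{2L}$, and $v$ vanishes on the layer. Repeating the argument gives $v=0$ on $Y$.

The quadratic form $\mathcal E(\cdot,Y)$ thus has kernel $\mathcal P$. It involves only levels with $2^j\le\ell$. Up to translation, only finitely many such forms occur as $Y$ and $n$ vary, which gives a uniform constant. ∎

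### 4.3. From Cubes to Regions

Call $w\in\mathcal B$ *interior* if it has a cover contained in one region. The next proof adapts the chaining argument of Boman, as used by Bojarski [3] for Poincaré inequalities.

**Lemma 3** *For each $0<H\le\infty$ there is a space $V_H$ of images, of dimension at most $C(n/H)^d+r^dK+e$, such that for all $v$,*

$$\operatorname{dist}(v,V_H)^2\le C\sum_{w\text{ interior, of size}\le H}\langle v,w\rangle^2. \tag{8}$$

*If $e=0$, then $V_\infty=R$.*

*Proof.* Put $A'=2(A+1)\ell$. If $H<A'$, let $V_H$ be the space of all images. Assume now that $H\ge A'$.

For a window or pixel within one region, let $\delta(\cdot)$ be its distance from the complement of that region in $\mathbb Z^d$. For such a window $Y$, with lowest corner $u$, let $b=b(Y)$ be the largest power of two not exceeding $\max\{1,\min(\delta(Y),H)/A'\}$. Define

$$Q(Y)=b\lfloor u/b\rfloor+\{0,\dots,\ell b-1\}^d\ \supset\ u+\{0,\dots,(\ell-1)b\}^d .$$

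Let $\mathcal F$ be the set of distinct cubes obtained in this way. Put $Q^*=Q$ if $b=1$, and $Q^*=Q^+$ otherwise.

When $b\ge2$, the cube $Q^*$ lies within distance $A'b/2\le\delta(Y)/2$ of $Y$. In all cases, therefore, $Q^*$ lies in one region and has side between $\ell$ and $H$. Each pixel $z\in Q^*$ satisfies $cb\le\min(\delta(z),H)\le Cb$. Since the cubes with a given $b$ have corners on the lattice $b\mathbb Z^d$, each pixel lies in a bounded number of the $Q^*$. Lemma 2 then shows that $\sum_{Q\in\mathcal F}\varepsilon(v,Q)^2$ is bounded by the right side of (8).

For an accessible pixel $m$, follow its windows until $\delta(Y_i)\ge H$ for the first time, or until the base is reached. Up to that point, condition c) gives $i\le\kappa\min(\delta(Y_i),H)+1\le Cb(Y_i)$. Hence $m$ lies in a fixed concentric dilate $C_1Q(Y_i)$ of each cube visited. Consecutive cubes have scales $b,b'$ within a factor of two, and share a cube of side $(\ell-1)\min(b,b')\ge r$. Erase loops so that no cube is repeated, and call the last cube $Q_m$.

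Let $p_Q$ be the least-squares fit to $v$ on $Q$ from $\mathcal P$. If $Q'$ is a cube of side $q\ge r$, then

$$|p(m)|\le C|Q'|^{-1/2}\|p\|_{\ell^2(Q')}\qquad(p\in\mathcal P,\ \operatorname{dist}(m,Q')\le Cq).$$

This is equivalence of norms on $\mathcal P$, and it is uniform in $q$ by rescaling and convergence of Riemann sums. Apply it to the difference of consecutive fits on their shared cube, and add along the chain:

$$|v[m]-p_{Q_m}(m)|\le|v[m]-p_{Q(Y_0)}(m)|+C\sum_{Q\in\mathcal F}\beta_Q1_{C_1Q}(m),\qquad\beta_Q=\frac{\varepsilon(v,Q)}{|Q|^{1/2}}. \tag{9}$$

The squares of the first term sum over $m$ to at most $\sum_Q\varepsilon(v,Q)^2$. For the second term, let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. Every $f\ge0$ satisfies $\sum_{C_1Q}f\le C\sum_Q\mathcal Mf$. Duality, the $\ell^2$ bound for $\mathcal M$ and bounded overlap give

$$\Big\|\sum_Q\beta_Q1_{C_1Q}\Big\|^2\le C\Big\|\sum_Q\beta_Q1_Q\Big\|^2\le C\sum_Q\varepsilon(v,Q)^2. \tag{10}$$

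Group the accessible pixels according to $Q_m$. Let $V_H$ consist of the images that agree with a member of $\mathcal P$ on each group and are arbitrary on the inaccessible pixels. Then (9) and (10) prove (8). Each last cube either comes from a base or has $b>H/(2A')$, so there are at most $K+C(n/H)^d$ groups. If $H=\infty$ and $e=0$, the groups are the regions. ∎

The next lemma collects three facts about products of projections. The first is a form of the classical angle estimate [16]. The third also appears in work on sequential quantum measurements; see [11].

**Lemma 4** *Let $D=D_M\cdots D_1$ be a product of orthogonal projections on $\mathbb R^N$, and let $V$ be a subspace. Suppose that $\operatorname{dist}(v,V)^2\le C_0\sum_i\|v-D_iv\|^2$ for all $v$, where $C_0\ge1$. With $\gamma=1/(C_0M^2)$ and $\|\cdot\|_{\rm F}$ the Frobenius norm,*

$$\|Dv\|^2\le\|v\|^2-\gamma\operatorname{dist}(v,V)^2, \tag{11}$$

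$$\|D^T\|_{\rm F}^2\le\dim V+(1-\gamma)^TN. \tag{12}$$

*Without any hypothesis involving $V$,*

$$\|x-D^Tx\|^2\le T\sum_i\|x-D_ix\|^2. \tag{13}$$

*Proof.* Put $v_0=v$ and $v_i=D_iv_{i-1}$. Since $v_i$ is in the range of $D_i$,

$$\|v-D_iv\|^2\le\|v-v_i\|^2\le M\sum_{k=1}^M\|v_{k-1}-v_k\|^2=M(\|v\|^2-\|Dv\|^2).$$

Summing over $i$ gives (11). Applying (11) to the columns of $D^t$ gives

$$\|D^{t+1}\|_{\rm F}^2\le(1-\gamma)\|D^t\|_{\rm F}^2+\gamma\|P_VD^t\|_{\rm F}^2\le(1-\gamma)\|D^t\|_{\rm F}^2+\gamma\dim V,$$

and (12) follows by induction. Finally, $x-D_iv=(x-D_ix)+D_i(x-v)$ is an orthogonal sum. Each projection therefore increases the squared distance from $x$ by at most $\|x-D_ix\|^2$, which proves (13). ∎

### 4.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Consider the ideal projections, for which $Z$ is the set of interior wavelets. They fix $R$ and so preserve $R^\perp$. Let $\Theta_t$ be the product of the first $t$ of them in cyclic order, with $\Theta_0$ the identity. Lemma 3 and (11) give

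$$\|\Theta_t-P_R\|\le\rho^{\lfloor t/M\rfloor},\qquad\rho=\sqrt{1-\gamma}.$$

For $w\in\mathcal B$, the Gaussian variables $\langle P_R\xi,w\rangle$ and $\langle(\Theta_t-P_R)\xi,w\rangle$ have variances at most $\sigma^2$ and $\sigma^2\rho^{2\lfloor t/M\rfloor}$. Since $|\mathcal B|\le MN$, the probability that any of them exceeds $\lambda/2$ in magnitude is at most

$$CN\sum_{k\ge0}N^{-(25/8)\rho^{-2k}}\le CN^{-2}.$$

Outside this event, $|\langle\Theta_t\xi,w\rangle|\le\lambda$ for all $t$ and $w$.

Now apply rule (5) to $x+\Theta_t\xi$. A cover within one region is quiet, because the coefficients of $x$ vanish there. Any other cover contains a mixed window, since adjacent windows overlap. That window is sharp, so the cover is not quiet. Thus (5) selects exactly the interior wavelets. By induction on $t$, both versions of the algorithm produce the iterates $x+\Theta_t\xi$, and the bound follows. ∎

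*Proof of Theorem 2.* The upper bound is Bessel's inequality for each of the two bases.

For the lower bound, extend $f$ by zero. Given a cube $Q$ of side $q\le1$, choose $j\le0$ with $q\le2^j<2q$. The relative shift of the two bases at level $j$ is $2^{-j}/3$, which is $1/3$ or $2/3$ modulo one. The proof of Lemma 2(i), using all levels up to $j$, bounds the squared $L^2(Q)$ distance from $f$ to $\mathcal P$ by a constant times the sum of the squared coefficients with boxes in $Q^+$.

For $u\in\Omega$, let $\delta(u)$ be its distance from $\partial\Omega$ in the maximum norm. Let $b$ be the largest number $2^k$, $k\in\mathbb Z$, not exceeding $\delta(u)/A'$, and put $Q(u)=b\lfloor u/b\rfloor+[0,\ell b)^d$. As in Lemma 3, the distinct cubes $Q(u)^+$ lie in $\Omega$ and have bounded overlap.

Subdivide the John curve from a point $m$ into finitely many steps, each shorter than a quarter of the smallest $b$ on the curve. Consecutive cubes then have comparable sides and share a cube of comparable side. Also $|m-u|\le C\delta(u)$ along the curve, so $m\in C_1Q(u)$. Hence (9) and (10) hold with integrals in place of sums. The last cube is always that of the center, which proves the lower bound.

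The converse uses two facts from Jiang, Kauranen and Koskela [14, Theorems 2.1 and 2.2, Corollary 2.1].

- On a square $Q$, $\int_Q|f-f_Q|\le C\int_Q|\nabla f|\,\delta_Q$, where $f_Q$ is the mean and $\delta_Q$ is the distance to $\partial Q$.
- A bounded simply connected planar domain is John if, for each square $Q_0$ compactly contained in it, there is a constant such that $\|f\|\le C\|\delta\nabla f\|$ for all smooth $f$ vanishing on $Q_0$.

Let $f$ be smooth and bounded on $\Omega$, and let $w\in\mathcal W$ have box $Q$ of side $q$. Then $w$ has mean zero and $|w|\le C/q$. Since $\int_Q(\delta_Q/q)^{-1/2}\le Cq^2$, the first fact and the Cauchy–Schwarz inequality give

$$\langle f,w\rangle^2\le Cq^{-2}\Big(\int_Q|\nabla f|\,\delta_Q\Big)^2\le C\int_Q|\nabla f|^2\min(\delta,q)^{5/2}q^{-1/2}.$$

Each point lies in a bounded number of boxes of each level. The sum of $\min(\delta,q)^{5/2}q^{-1/2}$ over the levels is at most $C\delta^2$. So (6) yields $p\in\mathcal P$ with $\|f-p\|\le C\|\delta\nabla f\|$, where constants now depend on $\Omega$ and $Q_0$.

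If $f$ vanishes on $Q_0$, then $\|p\|_{L^2(\Omega)}\le C\|p\|_{L^2(Q_0)}\le C\|f-p\|$. Hence $\|f\|\le C\|\delta\nabla f\|$. For unbounded $f$, apply this to $k\tanh(f/k)$ and let $k\to\infty$. The second fact completes the proof. ∎

## 5. ERROR BOUNDS

### 5.1. Recursive Cycle Spinning

Call $x$ *piecewise $(\alpha,B)$-smooth*, where $\alpha,B>0$, if on every cube of side $q$ within one region it differs from some member of $\mathcal P$ by at most $B(q/n)^\alpha$ at each pixel. By Taylor's theorem, this holds when $x[m]=f_k(m/n)$ on $\Omega_k$, with $f_k\in C^\alpha([0,1]^d)$ and $\alpha\le r$.

**Theorem 3** *Let $x$ be piecewise $(\alpha,B)$-smooth, and let $Z$ be computed once by (5). There is $C_*$, depending only on the wavelet, $d$ and $\kappa$, such that for $T\ge C_*\log N$,*

$$\mathbb E\|\hat x_T-x\|^2\le CT\lambda^2\left[1+\Big(\frac{B^2N}{\lambda^2}\Big)^{d/(2\alpha+d)}+F\log N\right]+C\sigma^2(K+e).$$

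The number $G$ of sharp windows does not appear. Only faint parts of the edges and inaccessible pixels are paid for. If $K$, $e$ and $F$ are bounded and $T=\lceil C_*\log N\rceil$, the main term gives a mean squared error of order

$$\log N\cdot B^{2d/(2\alpha+d)}\left(\frac{\sigma^2\log N}{N}\right)^{2\alpha/(2\alpha+d)} .$$

Up to logarithms, this is the classical minimax rate for images with no edges (see [1]). It is reached in $O(N\log N)$ operations, without knowledge of $\alpha$ or $B$.

*Proof.* Define $H$ by $BH^{d/2}(H/n)^\alpha=\lambda/2$, and put

$$\nu=(n/H)^d=(4B^2N/\lambda^2)^{d/(2\alpha+d)}.$$

If the box of $w$ has side $q$ and lies in one region, the Cauchy–Schwarz inequality gives

$$|\langle x,w\rangle|\le Bq^{d/2}(q/n)^\alpha. \tag{14}$$

Let $Z_0$ be the set of interior wavelets of size at most $H$. Let $\mathcal U$ be the set of wavelets that have size greater than $H$ or whose boxes meet a faint window. Level $j$ has at most $C(n/2^j)^d$ wavelets, and a window meets a bounded number of boxes at each level. Hence $|\mathcal U|\le C(\nu+F\log N)$.

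Let $\mathcal G$ be the event that $|\langle\xi,w\rangle|\le\lambda/2$ for all $w\in\mathcal B$. Its complement has probability at most $2MN^{-2}$. On $\mathcal G$,

$$Z_0\subset Z\subset Z_0\cup\mathcal U. \tag{15}$$

The first inclusion holds because, by (14), a cover of side at most $H$ within one region is quiet. For the second, a quiet cover of a non-interior wavelet contains a mixed window. That window is quiet, hence faint, and it meets the box of the wavelet.

Write $\hat x_T-x=(D^Tx-x)+D^T\xi$. Summing (14) over the levels gives

$$\sum_{w\in Z_0}\langle x,w\rangle^2\le CB^2N(H/n)^{2\alpha}\le C\lambda^2\nu .$$

On $\mathcal G$, every $w\in Z$ has $|\langle x,w\rangle|\le3\lambda/2$. By (13) and (15),

$$\|D^Tx-x\|^2\le CT\lambda^2(\nu+|\mathcal U|)\qquad\text{on }\mathcal G. \tag{16}$$

The operator $D$ depends on the noise, but there are at most $2^{|\mathcal U|}$ sets satisfying (15). Fix one, with sweep $D_Z$. Since $Z\supset Z_0$, Lemma 3 and (12) give $\|D_Z^T\|_{\rm F}^2\le\dim V_H+1$ for $T\ge\gamma^{-1}\log N$. The map $\xi\mapsto\|D_Z^T\xi\|$ is 1-Lipschitz, so Gaussian concentration gives

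$$\Pr\left\{\|D_Z^T\xi\|>\sigma\sqrt{\dim V_H+1}+\sigma t\right\}\le\exp(-t^2/2).$$

A union bound and integration in $t$ yield

$$\mathbb E\max_Z\|D_Z^T\xi\|^2\le C\sigma^2(1+\nu+K+e+|\mathcal U|). \tag{17}$$

Off $\mathcal G$, every $w\in Z$ still has $|\langle x,w\rangle|\le\lambda+|\langle\xi,w\rangle|$. By (13) and Bessel's inequality, $\|\hat x_T-x\|^2\le CT(N\lambda^2+\|\xi\|^2)$. By the Cauchy–Schwarz inequality, this event contributes at most $CT\lambda^2$ to the expectation. Adding (16) and (17) completes the proof. ∎

### 5.2. Standard Cycle Spinning

Averaging, in contrast, pays for every sharp window. The following bound holds for each individual image.

**Theorem 4** *In (2), let $\mathcal I$ be either all $N$ shifts or the $M$ shifts of Section 3.2. Let each $\eta_{i,w}$ be a nonrandom nondecreasing function of at most linear growth, which may depend on $x$. Whenever $|\langle x,w\rangle|>2\lambda$, suppose that $\eta_{i,w}(t)-t$ is nondecreasing on each of $(-\infty,-2\lambda)$ and $(2\lambda,\infty)$. Then*

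$$\mathbb E\|\bar x-x\|^2\ge c\,\sigma^2G .$$

This covers hard and soft thresholding with any thresholds up to $2\lambda$, including the universal threshold. It also covers the keep-or-kill oracle of [9], and the average of the ideal projections used in Theorem 1.

*Proof.* Let $\Gamma=\sigma^{-2}\,\mathbb E[(\bar x-x)\xi^*]$, where $*$ denotes transposition. The variables $\xi[m]/\sigma$ are orthonormal, so Bessel's inequality gives $\mathbb E\|\bar x-x\|^2\ge\sigma^2\|\Gamma\|_{\rm F}^2$.

Put $\mu=\langle x,w\rangle$ and $\zeta=\langle\xi,w\rangle$. The part of $\xi$ orthogonal to $w$ is independent of $\zeta$, so

$$\Gamma=\frac1{|\mathcal I|}\sum_{i,w}a_{i,w}ww^*,\qquad a_{i,w}=\sigma^{-2}\,\mathbb E\big[(\eta_{i,w}(\mu+\zeta)-\eta_{i,w}(\mu))\,\zeta\big].$$

The integrand is nonnegative, so $a_{i,w}\ge0$. If $|\mu|>2\lambda$, the integrand is at least $\zeta^2$ whenever $\zeta$ has the sign of $\mu$. In that case $a_{i,w}\ge1/2$.

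Choose at least $G/(2\ell)^d$ disjoint sharp windows, and in each a wavelet with $|\mu|>2\lambda$. These wavelets are orthonormal. Each has level $j$ with $2^j\le\ell$, and so occurs in at least a fraction $\ell^{-d}$ of the shifted bases. Thus $w^*\Gamma w\ge\ell^{-d}/2$ for each of them, and $\|\Gamma\|_{\rm F}^2\ge\sum(w^*\Gamma w)^2\ge cG$. ∎

### 5.3. An Image with a Curved Edge

Let $d=2$, and take a $C^2$ Jordan curve in $(0,1)^2$ whose curvature is nonzero wherever its tangent is horizontal or vertical. Let $f_1,f_2\in C^\alpha([0,1]^2)$, with $1<\alpha\le r$, satisfy $|f_1-f_2|\ge\Delta>0$ on the curve. Put $x[m]=f_1(m/n)$ if $m/n$ is inside the curve, and $x[m]=f_2(m/n)$ otherwise. Constants may now depend on the curve and on $f_1,f_2$.

**Corollary** *If $n$ is large, $\sigma\sqrt{\log n}\le c\Delta$ and $T=\lceil C_*\log N\rceil$, then every estimate $\bar x$ of Theorem 4 and the recursive estimate satisfy*

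$$\frac{\mathbb E\|\bar x-x\|^2}{n^2}\ge c\,\frac{\sigma^2}{n},\qquad\frac{\mathbb E\|\hat x_T-x\|^2}{n^2}\le C\log n\left(\frac{\sigma^2\log n}{n^2}\right)^{\alpha/(\alpha+1)} .$$

*Proof.* By Theorems 3 and 4, it suffices to show that $F=0$, that $G\ge cn$, and that $e=O(1)$ for some $\kappa$ independent of $n$.

On a mixed window $Y$, the image is within $O(1/n)$ of a constant plus $\Delta'$ times a nonconstant 0–1 array, where $|\Delta'|\ge\Delta$. Such an array is not in $\mathcal P$, because some row or column is nonconstant and takes one value at least $\ell/2\ge r$ times. There are finitely many such arrays, so $\varepsilon(x,Y)\ge c\Delta$ for large $n$. By Lemma 2(ii), the window is sharp if the constant in the noise condition is small enough. Thus $F=0$. At least $cn$ rows meet both regions, so $G\ge cn$.

For accessibility, work in pixel units with Euclidean distance. Each point of the curve has tangent discs of radius $a=c_1n$ on both sides, lying within the respective regions. Let $m$ be at distance $\delta\le a/2$ from the curve. Let $\mathbf n$ be the unit normal at the nearest point, directed into the region of $m$. Expanding the squared distance to the center of the tangent disc shows that, for $v\cdot\mathbf n\ge0$, the point $m+v$ lies in the disc at depth at least

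$$\tfrac12\left(\delta+v\cdot\mathbf n-|v|^2/a\right) \tag{18}$$

whenever this quantity is positive.

Choose $\omega\in\{\pm1\}^2$ with $\omega_k\mathbf n_k\ge0$ for $k=1,2$. Let $Y_0$ be the window with corner $m$ extending in direction $\omega$, and put $Y_i=Y_0+i\omega$. On $Y_i$, $v\cdot\mathbf n\ge i$ and $|v|^2\le2(i+\ell)^2$. So for large $n$ and $1\le i\le a/16$, the depth (18) is at least $i/4$.

The window $Y_0$ lies in the region unless both $\delta$ and $\min_k|\mathbf n_k|$ are at most $2\ell^2/a$. By the curvature condition, this confines $m$ to a bounded distance from one of finitely many points with an axis-parallel tangent. Only $O(1)$ pixels are excluded.

For a pixel farther than $a/2$ from the curve, use the same construction with $\omega$ pointing toward the center of the square. In either case, after $\lfloor a/16\rfloor$ steps the window is at depth at least $cn$ in its region. Both regions are connected, so by compactness it can then reach a fixed base in $O(n)$ steps while staying at depth at least $c'n$. Hence $e=O(1)$. ∎

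For example, take Daubechies filters with three vanishing moments, $\alpha=3$ and $\sigma=c\Delta/\sqrt{\log n}$. Averaging over all $n^2$ shifts has mean squared error at least $c/(n\log n)$. Recursion over four shifts has mean squared error $O(n^{-3/2}\log n)$.

Two limitations should be noted. The constants $\ell$ and $\rho$ come from compactness arguments and have not been evaluated. Also, for pieces that are smooth but not polynomial, the bound is proven only with $Z$ held fixed, and it grows with $T$, so the recursion should be stopped after about $C_*\log N$ sweeps.
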